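# The Cost of Saving One Box in the Preconditioned Interval Gauss-Seidel Method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Generalized bisection discards a box by combining interval Gauss-Seidel steps with subdivision. Kearfott's linear programming preconditioners put more work into the steps in order to subdivide less. We show how unfavorable this exchange can be, even when every preconditioner row is chosen freely and adaptively.

For all positive integers $a$ and $m$ we construct a linear interval system of order $n\le 50am$, with matrix arbitrarily close to the identity, and a box containing no solution. Let $B=\binom{2a}{a}$, and count one more box for each bisection and each split due to extended division. With $B$ boxes, the initial box can be rejected in at most $(a+3)B$ operations. It can also be rejected with no subdivision at all. However, with any number of boxes from $1$ to $B-1$, the least number of operations is $4^{2^m}$, up to a factor polynomial in $a$ and $m$. For $a=m$, saving one box out of $2^{\Theta(\sqrt n)}$ thus costs $2^{2^{\Theta(\sqrt n)}}$ steps.

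We also show that, when steps are unlimited, the least number of boxes is NP-hard to approximate within $2^{n^{1-\varepsilon}}$, for each fixed $\varepsilon>0$.

**AMS Subject Classification:** Primary: 65G40; Secondary: 65H10, 68Q17

**Key Words:** interval arithmetic, Gauss-Seidel method, preconditioners, generalized bisection, lower bounds

## 1. Introduction and Motivation.

We study the cost of the following task.

*Given an $n$ by $n$ interval matrix $\mathbf A$, a real vector $f$, and a box $\mathbf X$, prove that $\mathbf X$ contains no solution of*

$$0\in f+\mathbf A x. \tag{1.1}$$

An interval Newton method meets this task when it tries to discard a box. It can narrow a coordinate interval by a Gauss-Seidel step, after combining the equations with a preconditioner row. It can also cut the box in two and treat the parts separately.

Kearfott [10] proposed computing each row by linear programming. In his experiments this reduced the number of Jacobian evaluations on most problems, at a considerable cost in time. Further optimality criteria appear in [11] and [8]. The natural limit of this approach is to admit every possible row, as often as desired. We ask what it then costs to avoid subdivision.

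For the inverse midpoint preconditioner and a strongly regular matrix, the limit of the iteration from a large box has a closed form ([13], [7]). For other contraction processes, slow convergence is familiar; see [3] for integer bounds and [6] for monotone polynomial systems. Iterated domain reduction is studied in [4]. These results concern contraction alone, and do not say whether some subdivision removes the delay. On the other side, Jeroslow [9] gave integer programs which require exponentially many branchings, and branching is compared with cutting planes in [1].

The closest results in form are the *supercritical* trade-offs of proof complexity ([17], [5]). There, limiting one resource drives another beyond its unrestricted worst case. Those results concern Boolean formulas, circuits, and graphs. We know of no published trade-off of this kind for interval methods.

In this paper we prove one, with an exact threshold. Let $S(\ell)$ be the least number of operations which rejects $\mathbf X$ using at most $\ell$ boxes. Every system with no solution in $\mathbf X$ has $S(2^n)<2^{n+1}$. For our systems, with $B=\binom{2a}{a}$ and $D=4^{2^m}$,

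$$S(B)\le (a+3)B,\qquad \frac{D}{4(2a+1)^2}-\frac12\le S(B-1)\le S(1)\le D+23am. \tag{1.2}$$

Thus saving one box is about as hard as saving all but one. The lower bound holds for all choices of rows, coordinates, and cutting points.

Several ingredients are borrowed. We use Jeroslow's parity obstruction [9], a slowly contracting loop like that in [3], and repeated squaring as in [6]. The inequality in Lemma 3.2 is a chord relaxation as in [2], and has the form of one of McCormick's inequalities [12]. The counting in Section 4 is a weighted version of the game in [16]. What we add is a way to make the Gauss-Seidel method multiply real numbers *exactly*, by a mechanism which survives exponentially many subdivisions.

Section 2 fixes the model. Section 3 gives the construction, and Section 4 the lower bound. We prove (1.2) in Section 5 and the hardness result in Section 6. Section 7 lists limitations and open questions.

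## 2. Notation and Underlying Results.

Boldface denotes interval quantities, and $z^+=\max\{z,0\}$. A *solution* of (1.1) is a point $x$ with $f+Ax=0$ for some $A\in\mathbf A$. An *interval column* of $\mathbf A$ is one with an entry of positive width.

Let $(\mathbf x_1,\dots,\mathbf x_n)$ be the current box. For a real row $y$ and an index $i$, put $\mathbf G_j=\sum_k y_k\mathbf A_{k,j}$ and

$$\mathbf x_i^\dagger=\Big\{v\in\mathbf x_i:\ 0\in yf+\mathbf G_i v+\sum_{j\ne i}\mathbf G_j\mathbf x_j\Big\}. \tag{2.1}$$

This is the Gauss-Seidel formula with extended division. The parts of $\mathbf x_i^\dagger$ in $v\ge0$ and in $v\le0$ are closed intervals or empty. If $\mathbf G_i$ is a real number, then $\mathbf x_i^\dagger$ itself is an interval or empty.

There are two kinds of *operation*.

* A *step* replaces $\mathbf x_i$ by one closed subinterval, or by two (a *split*), whose union contains $\mathbf x_i^\dagger$. If $\mathbf x_i^\dagger$ is empty, the result may be the empty box.
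* A *bisection* cuts $\mathbf x_i$ into two closed subintervals at an arbitrary point.

The definition of a step includes the C- and S-preconditioners of [10], taking the hull of two components, and outward rounding. The steps we construct always return $\mathbf x_i^\dagger$ itself.

A *run* is a finite tree of boxes with root $\mathbf X$, in which the children of each internal node result from one operation. It is *rejecting* if every leaf is empty. Its *number of boxes* is its number of leaves, that is, one plus the number of bisections and splits. We write $S(\ell)$ for the least number of operations in a rejecting run with at most $\ell$ leaves.

The first lemma lets us treat all preconditioners at once. All random variables in this paper take finitely many values.

**Lemma 2.1.** *Let $W$ be a random point of the current box whose $i$-th coordinate always equals $v$. Let $A$ be a random element of $\mathbf A$, and suppose $\mathbb E(f+AW)=0$. Then $v\in\mathbf x_i^\dagger$ for every row $y$.*

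*Proof of Lemma 2.1.* Every value of $y(f+AW)$ lies in the interval in (2.1). Hence so does the mean, which is zero. ∎

In particular, no operation loses a solution. The next lemma is the classical orthant decomposition (cf. [14]) in our terms.

**Lemma 2.2.** *If $\mathbf X$ contains no solution and $\mathbf A$ has $k$ interval columns, then $S(2^k)<2^{k+1}$.*

*Proof of Lemma 2.2.* Bisect at zero, where necessary, the $k$ coordinates belonging to interval columns. In each resulting box, the sets $\{vc: v\in\mathbf x_j,\ c\in\mathbf A_{*,j}\}$ are compact and convex. Their sum, translated by $f$, misses the origin, so some row $y$ is positive on it. The range of $y$ on this set is exactly $yf+\sum_j\mathbf G_j\mathbf x_j$. One step therefore empties the box. ∎

## 3. The Product Construction.

Fix an integer $a\ge1$, and put $N=2a+1$ and $B=\binom{2a}{a}$.

A *product system* has a vector of real variables $\xi$, ranging over a rational box $\Xi$ whose coordinate intervals lie in $[-1,1]$. It consists of inequalities $g(\xi)\le0$ and equations

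$$p_\gamma(\xi)=o_\gamma\,\beta_\gamma(\xi). \tag{3.1}$$

Here $g$, $p_\gamma$, and $\beta_\gamma$ are rational affine functions, and $o_\gamma$ is one of the variables, with interval contained in $[0,1]$.

One of the equations is the *majority equation*

$$\tfrac12(t+d)=t\cdot\tfrac12,\qquad t\in\Big[1-\frac1{2N},\,1\Big], \tag{3.2}$$

in which $o_\gamma=t$ and $\beta_\gamma=\frac12$. The variable $t$ occurs nowhere else, and $d$ is either the constant $0$ or a variable with interval in $[0,1]$. The remaining equations are called *ordinary*. We set $N_\gamma=N$ for the majority equation and $N_\gamma=8a$ for the ordinary ones.

We now form the *associated interval system*. For each equation $\gamma$, introduce variables $z_{\gamma,c}\in[-1,1]$, $1\le c\le N_\gamma$. Let $R_r$ run through the expressions

$$g(\xi),\qquad z_{\gamma,c}-o_\gamma, \tag{3.3a}$$

$$P_\gamma=N_\gamma p_\gamma(\xi)-\sum_c[0,1]\,z_{\gamma,c}, \tag{3.3b}$$

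$$Q_\gamma=\sum_c z_{\gamma,c}-N_\gamma\big(p_\gamma(\xi)+\beta_\gamma(\xi)-1\big). \tag{3.3c}$$

Give each $R_r$ a residual variable $e_r\in[-C,0]$, where $C\ge2$ bounds every $|g|$ on $\Xi$. Finally, introduce $x_0\in[-1,1]$. These intervals form $\mathbf X$. The rows of $f+\mathbf Ax$ are

$$x_0-1,\qquad \xi_j-[-1,1]\,x_0,\qquad z_{\gamma,c}-[-1,1]\,x_0, \tag{3.4a}$$

$$e_r-R_r. \tag{3.4b}$$

The rows (3.4a) serve only to make the system square. The rows (3.4b) express $R_r\le0$.

**Lemma 3.1.** *The matrix $\mathbf A$ is unit lower triangular. Formula (2.1) is unchanged if the system is expanded about the midpoint $M$ of $\mathbf X$, as in* [10]. *For any $\varepsilon>0$, a diagonal scaling which preserves the function $S$ gives $\|A-I\|_\infty\le\varepsilon$ for all $A\in\mathbf A$.*

*Proof of Lemma 3.1.* Order the variables in three groups: $x_0$, then $(\xi,z)$, then $e$. Apart from its diagonal entry, each row involves only the preceding group. The interval columns are those of $x_0$ and $z$, where $M$ vanishes. Hence expansion about $M$ only moves real constants between terms.

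Multiply the variables and rows of the three groups by $1$, $\eta$, and $\eta^2$. This multiplies every off-diagonal entry by $\eta$. Runs for the two systems correspond under the inverse scaling of the rows $y$. ∎

We work with the unscaled system. Our upper bounds all use $y_r=-\lambda_r\le0$ on the rows (3.4b), and zero elsewhere. Since $e_r\le0$, such a step on a coordinate $x_i$ of $\xi$ or $z$ has the following effect.

> $(*)$ It deletes each $v$ for which $\sum_r\lambda_rR_r$ has a positive lower endpoint, when the coefficients of each variable are collected, $x_i=v$, and the other variables range over the current box.

We stop as soon as a box is empty, and regard any claim about its endpoints as true.

**Lemma 3.2.** *Each of the following can be done without a split.*

*(i) If the upper endpoint of $o_\gamma$ is at most $b$, then $N_\gamma$ steps make the upper endpoint of every $z_{\gamma,c}$ at most $b$.*

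*(ii) Suppose that, for each $\gamma$ in a set $\Gamma$, the upper endpoints of all $z_{\gamma,c}$ are at most a number $b_\gamma\ge0$. Let $\Pi$ be the set of $\xi$ in the current box satisfying all the inequalities $g\le0$ and*

$$p_\gamma(\xi)\le b_\gamma\,\beta_\gamma(\xi),\qquad\gamma\in\Gamma. \tag{3.5}$$

*If $\xi_i\le\theta$ on $\Pi$, then one step makes the upper endpoint of $\xi_i$ at most $\theta$. The same holds for lower bounds.*

*Proof of Lemma 3.2.* For (i), apply $(*)$ to $z_{\gamma,c}-o_\gamma$.

For (ii), we drop the subscript $\gamma$ from $b,p,\beta,P,Q,z$ and collect coefficients to obtain

$$\frac{(1+b)P+bQ}{N_\gamma}=p-b\beta+\frac1{N_\gamma}\sum_c\big(b+[-1,b]\,z_c\big). \tag{3.6}$$

Each term of the last sum is nonnegative when $z_c\in[-1,b]$.

Suppose $\Pi$ is nonempty. By linear programming duality, there is a nonnegative combination $H$ of the functions $g$ and $p_\gamma-b_\gamma\beta_\gamma$ with $H(\xi)\ge\xi_i-\theta$ throughout the current box. If $\Pi$ is empty, Farkas' lemma gives such a combination which is positive throughout the box. In both cases $H>0$ wherever $\xi_i>\theta$.

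Form the same combination of the expressions $g$ and (3.6). Interval evaluation of the affine function $H$ is exact, so $(*)$ deletes all $v>\theta$. In both parts $\mathbf G_i$ is real, so there is no split. ∎

Thus steps can enforce (3.1) as an inequality, with the first factor replaced by its current upper bound. Subdivision offers another way to reject the box, which uses only the majority equation.

**Lemma 3.3.** *Every associated interval system has $S(B)\le(a+3)B$. In particular, it has no solution in $\mathbf X$.*

*Proof of Lemma 3.3.* Let $z_1,\dots,z_N$, $P$, and $Q$ belong to (3.2). On $\mathbf X$ we have $N(t+d)/2\ge a+\frac14$, and

$$P=\frac{N(t+d)}2-\sum_c[0,1]\,z_c,\qquad P+Q=a+\frac12+\sum_c[0,1]\,z_c.$$

Bisect $z_1,z_2,\dots$ at zero. Stop on each branch when $a$ of them lie in $[-1,0]$ or $a$ of them lie in $[0,1]$. By Pascal's rule this gives $B$ boxes after $B-1$ bisections.

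Suppose $a$ of the variables lie in $[-1,0]$. For each of the other $a+1$, a step with $P$ deletes all $v<\frac14$. After these steps, $P+Q$ has lower endpoint at least $\frac12$, and one more step empties the box.

Suppose $a$ of the variables lie in $[0,1]$. For each of the other $a+1$, a step with $P+Q$ deletes all $v>-\frac12$. Then $P$ has lower endpoint at least $\frac14$, and one more step empties the box.

No split occurs, since the retained values lie on one side of zero. The total is at most $B-1+(a+2)B$ operations. ∎

## 4. The Lower Bound.

Call $\xi\in\Xi$ a *near-solution* if it satisfies all the inequalities and all the ordinary equations, with $\frac14\le\beta_\gamma(\xi)\le\frac34$ in each. Its *defect* $\delta$ is the value of $d$. The coordinate $t$ of a near-solution may be changed freely within its interval.

**Theorem 4.1.** *Suppose a product system has a near-solution of defect $\delta$. Consider a rejecting run for the associated interval system with fewer than $B$ leaves. Let $E$ be the number of distinct upper endpoints which the majority variables $z_1,\dots,z_N$ take in the run. Then*

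$$2N^2\delta E\ge1.$$

*In particular, no such run exists if $\delta=0$. If $\delta>0$, the run has at least $1/(4N^2\delta)-\frac12$ operations.*

To prepare the proof, fix a rejecting run with $2N^2\delta E<1$. We shall show that it has at least $B$ leaves.

The intervals $(u-N\delta,u]$, for the $E$ endpoints $u$, have total length less than $1/(2N)$. We may therefore choose $\tau\in[1-\frac1{2N},1]$ outside all of them. This choice has the following consequence.

> $(**)$ In every box of the run, if the interval of a majority variable $z_c$ contains $\tau$, then it contains $[\tau,\tau+N\delta]$.

Applied at the root, this also gives $\tau+N\delta\le1$. Fix the near-solution $\xi$ with $t=\tau$.

Attach one bit to each pair $(\gamma,c)$. For an assignment $\sigma$ of all the bits, define $x(\sigma)\in\mathbf X$ as follows.

* We take $x_0=1$ and the fixed vector $\xi$.
* We take $z_{\gamma,c}=o_\gamma$ if its bit is $1$, and $z_{\gamma,c}=-1$ if its bit is $0$.
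* The residuals of the expressions (3.3a) equal the values of those expressions.
* The residuals of $P_\gamma$ and $Q_\gamma$ are zero.

The bit $(\gamma,c)$ affects only $z_{\gamma,c}$ and the residual of $z_{\gamma,c}-o_\gamma$. No coordinate depends on more than one bit.

A *state* $\rho$ is an assignment of some of the bits; the others are *free*. Let $h$ and $k$ be the numbers of majority bits which $\rho$ sets to $1$ and to $0$. Let $s$ be the number of other bits it sets. The state is *admissible* if $h\le a$, $k\le a$, and $s\le2a$. A box *holds* $\rho$ if it contains $x(\sigma)$ for every $\sigma$ extending $\rho$.

Finally, define a continuous piecewise linear map $F$. Its components in the rows (3.4a) are zero. Its components in the rows (3.4b) are obtained by replacing each $[0,1]z$ by $z^+$. If $x\in\mathbf X$ and $x_0=1$, then $F(x)=f+Ax$ for some $A\in\mathbf A$.

**Lemma 4.2.** *Suppose a box of the run holds an admissible state $\rho$. Then there is a random point $W$ in that box with $\mathbb EF(W)=0$. In each coordinate which depends on no free bit, $W$ always takes the value common to the points $x(\sigma)$ with $\sigma$ extending $\rho$.*

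*Proof of Lemma 4.2.* We must define the coordinates belonging to free bits. We do so for each equation separately. The components of $F$ belonging to the inequalities $g$ already vanish.

Let $\gamma$ be ordinary, with $h_\gamma$ bits set to $1$ and $k_\gamma$ bits set to $0$. Since

$$h_\gamma\le2a\le N_\gamma\beta_\gamma\le6a\le N_\gamma-k_\gamma,$$

the number $(N_\gamma\beta_\gamma-h_\gamma)/(N_\gamma-h_\gamma-k_\gamma)$ lies in $[0,1]$. Set each free bit to $1$ with this probability, and take its two coordinates as in $x(\sigma)$. The expected number of ones is $N_\gamma\beta_\gamma$. As $o_\gamma\ge0$, we get

$$\mathbb E\sum_c z_{\gamma,c}^+=N_\gamma\beta_\gamma o_\gamma=N_\gamma p_\gamma,\qquad \mathbb E\sum_c z_{\gamma,c}=N_\gamma(p_\gamma+\beta_\gamma-1). \tag{4.1}$$

So the components belonging to $P_\gamma$ and $Q_\gamma$ have mean zero. Those belonging to $z_{\gamma,c}-o_\gamma$ vanish identically.

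For the majority equation, put

$$\mu=\frac{N/2-h}{N-h-k},\qquad \tau'=\tau+\frac{N\delta}{N-2h}.$$

Because $h,k\le a$, we have $0<\mu\le1-\frac1{2N}$ and $\tau\le\tau'\le\tau+N\delta\le1$. Let each free $z_c$ equal $\tau'$ with probability $\mu$, and $-1$ otherwise. By $(**)$, both values lie in the box. Then

$$\mathbb E\sum_c z_c^+=h\tau+\Big(\frac N2-h\Big)\tau'=\frac{N(\tau+\delta)}2,\qquad \mathbb E\sum_c z_c=\frac{N(\tau+\delta)}2-\frac N2.$$

Again the components belonging to $P$ and $Q$ have mean zero.

For each free $z_c$, give the residual of $z_c-t$ the constant value $\mu(1+\tau')-1-\tau$. This makes its component of $F$ have mean zero. The value lies in $[-1-\tau,0]$, since

$$0\le\mu(1+\tau')\le2-\frac1N\le1+\tau.$$

The box holds $\rho$, so its interval for this residual contains both $-1-\tau$ and $0$. Thus $W$ lies in the box. ∎

*Proof of Theorem 4.1.* For an admissible state, put

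$$\Phi(\rho)=2^{-s}\binom{2a-h-k}{a-h}.$$

We show, by induction from the leaves, that the subtree at a node whose box holds $\rho$ has at least $\Phi(\rho)$ leaves.

If $h=a$, $k=a$, or $s=2a$, then $\Phi(\rho)\le1$ and the assertion is clear. Otherwise, every extension of $\rho$ by one bit is admissible. The box is nonempty, so the node is internal. Let $i$ be the coordinate on which it operates.

Suppose coordinate $i$ depends on no free bit. By Lemmas 4.2 and 2.1, its common value survives any step. It also survives any bisection. Hence some child holds $\rho$, and induction applies.

Suppose coordinate $i$ depends on a free bit, and let $\rho_0,\rho_1$ be the two extensions which set that bit. The box holds both. By the preceding argument, each is held by some child. If one child holds both, it holds $\rho$, and induction applies. Otherwise there are two children, one holding each, and the subtree has at least

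$$\Phi(\rho_0)+\Phi(\rho_1)=\Phi(\rho)$$

leaves. For a majority bit this identity is Pascal's rule. For any other bit, each term is $\Phi(\rho)/2$.

The root holds the empty state, for which $\Phi=B$. This proves the first assertion. The last follows because the root contributes the single endpoint $1$, and each operation creates at most two more. ∎

## 5. An Example with an Exact Threshold.

We now make the defect very small, but positive and detectable by steps. Take variables $d_0,\dots,d_m\in[0,\frac14]$, the inequality $\frac14-d_0\le0$, and the $2m$ ordinary equations

$$\tfrac12d_j\pm d_{j+1}=d_j\big(\tfrac12\pm d_j\big),\qquad0\le j<m. \tag{5.1}$$

Add the majority equation with $d=d_m$, and take $C=2$.

**Theorem 5.1.** *Let $a,m\ge1$, $B=\binom{2a}{a}$, and $D=4^{2^m}$. The interval system associated with (5.1) has order*

$$n=32am+4a+5m+8\le50am.$$

*It satisfies $S(\ell)\le(a+3)B$ for $\ell\ge B$, and*

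$$\frac{D}{4(2a+1)^2}-\frac12\ \le\ S(\ell)\ \le\ D+23am\qquad\text{for }1\le\ell<B.$$

*These bounds also hold after scaling $\mathbf A$ to within any prescribed distance of the identity.*

*Remark 1:* No small number is hidden in the data. Before scaling, $\mathbf A$ and $f$ have $O(n)$ nonzero entries, whose endpoints are multiples of $\frac12$ of size $O(a)$.

*Remark 2:* For $a=m$ we have $B=2^{\Theta(\sqrt n)}$ and $S(B-1)=2^{2^{\Theta(\sqrt n)}}$. For fixed $c\ge1$ and $m=\lceil(c+1)\log_2a\rceil$, we have $B=2^{\Theta(n/\log n)}$ and $S(B-1)\ge2^{n^c}$ for large $a$. By Lemma 2.2, the threshold exponent in the second case is within a factor $O(\log n)$ of the largest possible.

*Proof of Theorem 5.1.* There are $m+3$ variables $x_0,t,d_j$, and $16am+2a+1$ variables $z$. There is one residual for each $z$, and there are $4m+3$ further residuals. This gives $n$.

The bound for $\ell\ge B$ is Lemma 3.3. The values $\delta_j=4^{-2^j}$ of the $d_j$ give a near-solution of defect $1/D$, so Theorem 4.1 gives the lower bound. Scaling is covered by Lemma 3.1. It remains to construct a run with one leaf, which we do with Lemma 3.2.

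One step reduces the interval of $d_0$ to $\{\delta_0\}$. Suppose the interval of $d_j$ is $\{\delta_j\}$. In $16a$ steps, we bound by $\delta_j$ all the variables $z$ of the two equations (5.1) with this index. The inequalities (3.5) then read

$$\tfrac12\delta_j\pm d_{j+1}\le\delta_j\big(\tfrac12\pm\delta_j\big).$$

They force $d_{j+1}=\delta_j^2=\delta_{j+1}$ on $\Pi$, and two steps reduce its interval to this point. Thus $d_m=1/D$ after $1+m(16a+2)$ steps.

Now let $u$ be the upper endpoint of $t$. In $N$ steps we bound the majority variables by $u$. Then (3.5) reads $t+1/D\le u$, so one step lowers the upper endpoint of $t$ by at least $1/D$. After at most $D/(2N)+1$ such rounds, the box is empty. The total number of steps is at most

$$1+m(16a+2)+(N+1)\Big(\frac D{2N}+1\Big)\le D+23am.\qquad∎$$

For instance, take $a=10$ and $m=8$, so that $n=2648$. With $184{,}756$ boxes, fewer than $2.5\times10^6$ operations suffice. With $184{,}755$ boxes, more than $10^{150}$ are necessary.

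Theorem 4.1 counts distinct endpoints, so it also bounds the precision. Only endpoints in $[1-\frac1{2N},1]$ matter in the choice of $\tau$, and at most $2^q$ binary floating point numbers with $q$-bit mantissas lie there. A rejecting run with fewer than $B$ leaves, whose endpoints are such numbers, therefore needs

$$q\ge2^{m+1}-\log_2(2N^2).$$

In the instance above, this is more than 500 bits.

So far $\mathbf A$ and the expansion point have been fixed. Re-evaluating them does not help for the piecewise linear map $F$ of Section 4. Define an *$F$-step* like a step, with $\mathbf x_i^\dagger$ replaced by

$$\{x_i:\ x\text{ lies in the current box and }yF(x)=0\}.$$

Every Gauss-Seidel step for $F(x)=0$ is an $F$-step, whatever the row, the expansion point, and the valid enclosure of slopes used.

**Corollary 5.2.** *The bounds on $S(\ell)$ in Theorem 5.1 also hold for runs made of $F$-steps and bisections.*

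*Proof of Corollary 5.2.* Where the lower bound used Lemma 2.1, the function $yF$ has mean zero on a random point of the slice $x_i=v$. The slice is convex and $yF$ is continuous, so $yF$ vanishes somewhere on it. Hence $v$ survives the $F$-step.

The runs giving the upper bounds use only the rows (3.4b). In those rows, $F(x)\in f+\mathbf Ax$ for all $x$. Their steps are therefore $F$-steps. ∎

## 6. The Least Number of Boxes.

One might hope for a test which decides whether further steps could make subdivision unnecessary. The same construction shows that this is hard even when the two alternatives are far apart.

**Theorem 6.1.** *From a 3-CNF formula with $L$ clauses and an integer $a\ge1$, one can construct, in time polynomial in $L$ and $a$, a system (1.1) of order $O(aL)$ with no solution in $\mathbf X$. The least number of leaves of a rejecting run, with no limit on steps, is $1$ if the formula is unsatisfiable and $\binom{2a}{a}$ if it is satisfiable. Consequently, for each fixed $\varepsilon>0$, this number is NP-hard to approximate within a factor $2^{n^{1-\varepsilon}}$.*

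We pass through polynomial computations with one input. A *bounded program* has an input $\alpha_0\in[0,1]$, instructions

$$\alpha_k=v_k\beta_k,\qquad1\le k\le r,$$

and finitely many tests $c_j(\alpha)\ge0$. The $c_j$ are rational affine functions, and $v_k,\beta_k$ are rational affine functions of $\alpha_0,\dots,\alpha_{k-1}$. We require $|v_k|\le1$ and $\frac14\le\beta_k\le\frac34$ for every input.

**Lemma 6.2.** *From a bounded program one can construct in polynomial time a product system with $d=0$, having $3r$ ordinary equations, $O(r+1)$ variables, and $O(r)$ inequalities besides the tests. If some input passes all tests, it has a near-solution. Otherwise, the associated interval system has a rejecting run with one leaf.*

*Proof of Lemma 6.2.* Let $\Lambda\ge1$ be an integer bounding the sum of the absolute values of the linear coefficients in each $v_k$, $\beta_k$, and $c_j$. Put $K_k=\Lambda(2\Lambda)^{k-1}$. Besides $t$, take variables $\alpha_0,q_k,o_k^\pm\in[0,1]$ and $\alpha_k\in[-1,1]$. Impose the tests and, as pairs of inequalities, the linear relations

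$$o_k^\pm=\frac{K_k\alpha_0+1\pm v_k}{K_k+2}.$$

The ordinary equations are

$$\alpha_0-q_k=\alpha_0(1-\beta_k), \tag{6.1a}$$

$$\frac{K_kq_k+\beta_k\pm\alpha_k}{K_k+2}=o_k^\pm\,\beta_k. \tag{6.1b}$$

An input which passes the tests gives a near-solution, with $q_k=\alpha_0\beta_k$.

Suppose no input passes. By compactness, there is a $\kappa>0$ such that every input has some $c_j\le-\kappa$. We describe one round of steps, using Lemma 3.2 throughout.

Let $u$ be the upper endpoint of $\alpha_0$ at the start of the round, and put $\omega=u-\alpha_0\ge0$. Stars denote the values computed from the input $u$. First bound by $u$ the variables $z$ of all the equations (6.1a). Then (3.5) gives

$$u\beta_k-q_k\le\omega\quad\text{on }\Pi. \tag{6.2}$$

We now arrange, for $k=0,1,\dots,r$ in turn, that

$$|\alpha_k-\alpha_k^*|\le(2\Lambda)^k\omega\quad\text{on }\Pi. \tag{6.3}$$

The set $\Pi$ only shrinks during the round, so earlier inequalities persist. For $k=0$, (6.3) is immediate.

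If (6.3) holds for all smaller indices, then $|v_k-v_k^*|\le K_k\omega$ and $|\beta_k-\beta_k^*|\le K_k\omega$ on $\Pi$. Hence $o_k^\pm\le(o_k^\pm)^*$ on $\Pi$. We impose these nonnegative bounds on $o_k^\pm$, and then on the variables $z$ of (6.1b). Now (3.5) reads

$$K_kq_k+\beta_k\pm\alpha_k\le(K_ku+1\pm v_k^*)\,\beta_k.$$

With (6.2), this gives $|\alpha_k-v_k^*\beta_k|\le K_k\omega$. Since $|v_k^*|\le1$, we obtain $|\alpha_k-\alpha_k^*|\le2K_k\omega$, which is (6.3).

At the end, $0\le c_j\le c_j^*+K_{r+1}\omega$ on $\Pi$ for all $j$. Thus $\omega\ge\kappa/K_{r+1}$ on $\Pi$, and one step brings the upper endpoint of $\alpha_0$ to at most $u-\kappa/K_{r+1}$. Finitely many rounds empty the box. ∎

*Proof of Theorem 6.1.* We encode truth assignments with a Chebyshev polynomial; a related encoding appears in [15]. The polynomial $T(w)=4w^3-3w$ maps $[-1,1]$ into itself, and maps each of $[-1,-\frac12]$ and $[\frac12,1]$ onto $[-1,1]$. Put $w_1=2\alpha_0-1$ and $w_{j+1}=T(w_j)$, with one $w_j$ for each Boolean variable. Choosing preimages from the last index backward, we see that every sign pattern occurs with all $|w_j|\ge\frac12$.

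Impose the tests $w_j^2\ge\frac14$. For each clause, write its literals as $l_1,l_2,l_3$, each of the form $\pm w_j$, and impose

$$\prod_{i=1}^3\frac{1-l_i}2\le\frac14.$$

This holds if some $l_i\ge\frac12$. It fails if all $l_i\le-\frac12$, since the product is then at least $27/64$. So some input passes exactly when the formula is satisfiable.

Only $O(L)$ multiplications are needed, each of two quantities in $[-1,1]$. The identity $vw=4v(\frac12+\frac w4)-2v$ turns each into one instruction of a bounded program, whose coefficients have polynomially many bits.

If the formula is unsatisfiable, Lemma 6.2 gives a run with one leaf. If it is satisfiable, Theorem 4.1 with $\delta=0$ and Lemma 3.3 show that the least number of leaves is exactly $B$.

Finally, take $a=L^k$ with a fixed integer $k>1/\varepsilon$. Then $n=O(L^{k+1})$, and $B\ge2^a>2^{2n^{1-\varepsilon}}$ for large $L$. This gives the last assertion. ∎

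## 7. Summary, Conclusions, and Future Work

We have determined, within a polynomial factor, the cost of rejecting a box with fewer than $B$ boxes for an explicit family of linear interval systems. On these systems, rows obtained from linear programs can eliminate subdivision completely. Yet no choice of rows saves a single box without a number of steps doubly exponential in $m$. Closeness of $\mathbf A$ to the identity does not prevent this. Unless P = NP, no polynomial time test decides in general whether subdivision can be avoided.

These are worst-case results, and they do not conflict with the gains observed in [10]. The scaling in Lemma 3.1 makes the coordinate widths unequal. The map in Corollary 5.2 is not smooth, and some of its components vanish identically. Our model charges one box for each split, so it does not cover methods which compute with unions of intervals.

The order of our systems is proportional to the product $am$, because each multiplication has its own $8a$ variables. We do not know whether this is necessary. In particular, we leave open whether there is a constant $c>0$ and a family of systems of order $n$ which can be rejected with one box, but which require $2^{2^{cn}}$ steps whenever fewer than $2^{cn}$ boxes are used.
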